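# A MONOTONICITY PROOF OF 0-DISCOUNT OPTIMALITY UNDER KADOTA'S UNIFORM DOEBLIN CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study Markovian decision processes with countably many states, finitely many actions in each state and bounded rewards, as the interest rate $\rho$ tends to $0$. For finitely many states the theory is due to Blackwell [1], Miller and Veinott [10] and Veinott [11]. Kadota [8, Theorem 3] proved in the countable case that a uniform version of the Doeblin condition, his Condition (UD), yields a 0-discount optimal stationary policy as a limit of discount optimal ones. The chains may be periodic and may have several ergodic classes. Our aim is a simpler proof of this theorem under the same hypotheses.

Section 2 sets up the model and proves the standard facts that we need. Section 3 derives a resolvent identity. It also gives at once the other principal result of [8], the Laurent expansion under the Doeblin condition. Section 4 proves the existence theorem from one observation: under (UD), once we subtract the optimal average reward divided by $\rho$ and add a fixed multiple of $\rho$, the discounted reward of every stationary policy is *monotone in $\rho$*. Section 5 comments on the role of (UD).

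The proof in [8] decomposes each chain into cyclic classes and establishes the Laurent expansion with a uniform remainder. It then proves that the first two coefficients are continuous in the policy, and compares the limits of two sequences of policies. Dekker and Hordijk [5], [6] and Kadota [9] later treated more general models and finer criteria, again through the Laurent series and the continuity of its terms. Our existence proof uses none of these steps. Its conclusion (8) has been studied as strong 1-optimality, or strong 0-discount optimality, by Cavazos-Cadena and Lasserre [3] and Yushkevich [13]. We have not been able to consult those two papers to compare proofs.

The contribution here is Lemma 4 and its use in Theorem 2. The underlying devices are classical. The linear correction is the usual one for semiconvex functions, the passage to the limit is that of Dini's theorem, and the argument is akin to Danskin's differentiation of a maximum [4].

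## 2. Preliminaries.

Let $S$ be a countable set of states and $A_i$ the finite non-empty set of actions at $i\in S$. An action $a\in A_i$ earns $r(i,a)$, where $|r(i,a)|\le M$, and the next state is drawn from the probability row vector $p(i;a)$. Each $f\in F=\prod_{i\in S}A_i$ defines a stationary policy, with reward vector $r(f)$ and transition matrix $P(f)$. We write $f_k\to f$ if, for each $i$, $f_k(i)=f(i)$ for all large $k$. By the diagonal argument, every sequence in $F$ has a convergent subsequence.

Inequalities, suprema and limits of vectors are componentwise unless a norm is mentioned, and $e$ is the vector of ones. The space $\ell^\infty$ of bounded vectors carries the supremum norm. Matrices carry the corresponding operator norm $\|A\|=\sup_i\sum_j|A_{ij}|$. When the rows of $A$ sum to zero, this is twice the norm used in [8].

A general policy $\pi$ may be randomized and may depend on the history. Let $r_n(\pi)$ be the vector of its expected rewards at time $n=0,1,\dots$, indexed by the initial state. For $\rho>0$ and $\beta=(1+\rho)^{-1}$, put

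$$V_\rho(\pi)=\sum_{n=0}^\infty\beta^{n+1}r_n(\pi),\qquad V_\rho^*=\sup_\pi V_\rho(\pi),\qquad x(\pi)=\liminf_{n\to\infty}\frac1{n+1}\sum_{k=0}^n r_k(\pi).$$

A policy $\pi^*$ is *$\rho$-discount optimal* if $V_\rho(\pi^*)=V_\rho^*$, and *average optimal* if $x(\pi^*)\ge x(\pi)$ for every $\pi$. It is *0-discount optimal* if

$$\liminf_{\rho\to0+}\,\{V_\rho(\pi^*)-V_\rho(\pi)\}\ge0\qquad\text{for every }\pi .$$

For $f\in F$ we have $V_\rho(f)=R_\rho(f)r(f)$, where

$$R_\rho(f)=\sum_{n=0}^\infty\beta^{n+1}P(f)^n=\{(1+\rho)I-P(f)\}^{-1}.$$

The first lemma concerns a fixed interest rate and needs no recurrence assumption. Both parts are well known, and (a) is due to Blackwell [2].

**LEMMA 1.** *Fix $\rho>0$.*

(a) *Some $f\in F$ is $\rho$-discount optimal.*

(b) *If $f_k\to f$, then $V_\rho(f_k)\to V_\rho(f)$.*

PROOF. By the contraction principle, the equations $v_i=\beta\max_a\{r(i,a)+p(i;a)v\}$ have a bounded solution $v$. Let $f(i)$ attain the maximum. Iterating $v_i\ge\beta\{r(i,a)+p(i;a)v\}$ along any policy $\pi$ and taking expectations gives $v\ge V_\rho(\pi)$, with equality for $\pi=f$. This proves (a).

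For (b), we have

$$V_\rho(f)-V_\rho(f_k)=R_\rho(f)\,\bigl\{r(f)-r(f_k)+(P(f)-P(f_k))V_\rho(f_k)\bigr\},$$

as one checks by applying $(1+\rho)I-P(f)$. The vector in braces has norm at most $2M(1+\rho^{-1})$, and its $j$-th component vanishes once $f_k(j)=f(j)$. The rows of $R_\rho(f)$ are summable, so dominated convergence gives (b). ∎

**CONDITION (D).** For each $f\in F$, the matrix $P=P(f)$ satisfies the Doeblin condition: there are a finite set $K$, an integer $l\ge1$ and $c>0$, possibly depending on $f$, such that

$$\sum_{j\in K}(P^l)_{ij}\ge c\qquad\text{for all }i\in S.\tag{1}$$

The next lemma belongs to the uniform ergodic theory of Yosida and Kakutani [12]. We include a proof based on the Fredholm alternative, in the following form. If an operator on a Banach space differs from an invertible one by a bounded operator of finite rank, then its kernel has finite dimension, equal to the codimension of its range.

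**LEMMA 2.** *Assume (D) and let $P=P(f)$. The means $(n+1)^{-1}\sum_{k=0}^nP^k$ converge in norm to a stochastic matrix $P^*$. With $s_n=\sum_{k=0}^n(P^k-P^*)$, we have*

$$PP^*=P^*P=P^*P^*=P^*,\qquad B_f:=\sup_n\|s_n\|<\infty.\tag{2}$$

PROOF. Let $Q$ be $P$ with the columns in $K$ replaced by zeros. Entrywise $0\le Q^l\le P^{l-1}Q$, so (1) gives $\|Q^l\|\le1-c$. Hence $I-Q$ is invertible on $\ell^\infty$. Since $P-Q$ has finite rank, the Fredholm alternative applies to $I-P$.

If $u,y\in\ell^\infty$, $Pu=u$ and $v=u+(I-P)y$, then

$$\sum_{k=0}^n(P^kv-u)=y-P^{n+1}y,\tag{3}$$

which is bounded in $n$. In particular $v=0$ forces $u=0$, so the kernel and the range of $I-P$ meet only in $0$. By the equality of dimension and codimension, $\ell^\infty$ is their direct sum. The projection $P^*:v\mapsto u$ satisfies the identities in (2).

By (3), $P^*v$ is the norm limit of the means of $P^kv$, so $\|P^*\|\le1$. Also by (3), $s_nv$ is bounded for each $v$, and the uniform boundedness principle gives $B_f<\infty$. Dividing $s_n$ by $n+1$ shows that $P^*$ is the norm limit of the means of $P^k$, and hence a stochastic matrix. ∎

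Under (D), therefore, $x(f)=P(f)^*r(f)$.

## 3. Resolvent identity and Laurent series expansion of $V_\rho(f)$.

Assume (D), fix $f\in F$ and omit it from the notation where convenient. Put

$$H_\rho=R_\rho(I-P^*)=\sum_{n=0}^\infty\beta^{n+1}(P^n-P^*),\qquad h_\rho(f)=H_\rho r .$$

Since $R_\rho P^*=\rho^{-1}P^*$,

$$V_\rho(f)=\rho^{-1}x(f)+h_\rho(f).\tag{4}$$

**LEMMA 3.** *Under (D), for all $\rho,\sigma>0$,*

$$\|H_\rho\|\le B_f,\qquad H_\rho-H_\sigma=(\sigma-\rho)H_\rho H_\sigma .\tag{5}$$

*Consequently $\|h_\rho(f)\|\le B_fM$ and $\|h_\rho(f)-h_\sigma(f)\|\le B_f^2M\,|\rho-\sigma|$.*

PROOF. Summation by parts gives $H_\rho=(1-\beta)\sum_{n\ge0}\beta^{n+1}s_n$, and the bound follows. Next,

$$R_\rho-R_\sigma=R_\rho(R_\sigma^{-1}-R_\rho^{-1})R_\sigma=(\sigma-\rho)R_\rho R_\sigma .$$

Multiply this by $I-P^*$, which is idempotent and commutes with $R_\rho$ and $R_\sigma$. ∎

The existence proof needs nothing more from this section. We pause to recover Theorems 1 and 2 of [8].

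**THEOREM 1.** *Assume (D) and let $f\in F$.*

(a) *As $\rho\to0+$, $H_\rho$ converges in norm to a matrix $H$ with $\|H\|\le B_f$, and $h_\rho(f)$ converges in norm to $h(f)=Hr$.*

(b) *The only bounded solution of $(I-P)y=0$, $P^*y=P^*r$ is $x(f)$. The only bounded solution of $(I-P)y=r-x(f)$, $P^*y=0$ is $h(f)$.*

(c) *If $\rho>0$ and $\rho\|H\|<1$, then*

$$V_\rho(f)=\rho^{-1}x(f)+\sum_{n=0}^\infty(-\rho)^nH^{n+1}r .$$

PROOF. By (5), $\|H_\rho-H_\sigma\|\le B_f^2|\rho-\sigma|$, and (a) follows by completeness. Letting $\sigma\to0$ in (5) gives $H_\rho(I+\rho H)=H$. The geometric series for $(I+\rho H)^{-1}$ and (4) then give (c).

Letting $\rho\to0$ in $(\rho I+I-P)H_\rho=I-P^*$ and $P^*H_\rho=0$ gives $(I-P)H=I-P^*$ and $P^*H=0$. Together with (2), this shows that the vectors in (b) are solutions. The difference $u$ of two bounded solutions of either system satisfies $Pu=u$, so $u=P^*u=0$. ∎

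The two identities for $H$ also give $s_n=(I-P^{n+1})H$, whose Cesàro limit is $H$. Thus $H$ is the matrix constructed in [8]. Its rows sum to zero, so the range of $\rho$ in (c) is the same as there.

## 4. Existence of 0-discount optimal stationary policies.

The hypothesis of Kadota's theorem is the following.

**CONDITION (UD).** Condition (D) holds, and $B=\sup_{f\in F}B_f<\infty$.

Let $x^*=\sup_{g\in F}x(g)$. We do not need to know that this supremum is attained. For $g\in F$ and $\rho>0$, define

$$W_\rho(g)=V_\rho(g)-\rho^{-1}x^*+\rho B^2Me,\qquad W_\rho^*=\sup_{g\in F}W_\rho(g).\tag{6}$$

The terms added to $V_\rho(g)$ do not depend on $g$. By Lemma 1(a), therefore, $W_\rho^*-W_\rho(g)=V_\rho^*-V_\rho(g)$.

**LEMMA 4.** *Under (UD), $W_\rho(g)$ is non-decreasing in $\rho$ for each $g\in F$. As $\rho\downarrow0$, $W_\rho^*$ decreases to a finite vector $w$.*

PROOF. By (4),

$$W_\rho(g)=\frac{x(g)-x^*}{\rho}+\bigl\{h_\rho(g)+\rho B^2Me\bigr\}.\tag{7}$$

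The first term is non-decreasing in $\rho$ because $x(g)\le x^*$. The second is non-decreasing by the Lipschitz bound of Lemma 3. Hence $W_\rho(g)$ is non-decreasing, and so is $W_\rho^*$. The first term has supremum $0$ over $g$, and the second is at least $-BMe$. Thus $W_\rho^*\ge-BMe$, and the limit is finite. ∎

**THEOREM 2** (Kadota [8, Theorem 3]). *If (UD) holds, some stationary policy is 0-discount optimal. More precisely, let $\rho_k\to0+$, let $f_k\in F$ be $\rho_k$-discount optimal, and let $f$ be any limit point of $\{f_k\}$. Then*

$$\lim_{\rho\to0+}\{V_\rho^*-V_\rho(f)\}=0.\tag{8}$$

PROOF. Such $f_k$ and $f$ exist by Lemma 1(a) and the compactness of $F$. Passing to a subsequence, assume $f_k\to f$. Fix $\rho>0$. As soon as $\rho_k\le\rho$, Lemma 4 gives

$$W_\rho(f_k)\ \ge\ W_{\rho_k}(f_k)\ =\ W_{\rho_k}^*\ \ge\ w .$$

Letting $k\to\infty$, we get $W_\rho(f)\ge w$ by Lemma 1(b). So for every $\rho>0$,

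$$0\ \le\ V_\rho^*-V_\rho(f)\ =\ W_\rho^*-W_\rho(f)\ \le\ W_\rho^*-w .$$

The right side tends to $0$ as $\rho\to0+$, which proves (8). Since $V_\rho(\pi)\le V_\rho^*$ for every policy $\pi$, $f$ is 0-discount optimal. ∎

The characterization in [8, Corollary 1] follows.

**COROLLARY 1.** *Assume (UD). The 0-discount optimal stationary policies are exactly those $f\in F$ such that $x(f)=x^*$ and $h(f)\ge h(g)$ for every $g\in F$ with $x(g)=x^*$. All of them are average optimal.*

PROOF. By (4) and Theorem 1(a),

$$V_\rho(f)-V_\rho(g)=\rho^{-1}\{x(f)-x(g)\}+h(f)-h(g)+o(1).$$

This shows that the conditions are necessary. For sufficiency, take for $g$ the policy of Theorem 2, which has $x(g)=x^*$ by necessity. Then $\liminf_{\rho\to0+}\{V_\rho(f)-V_\rho(g)\}\ge0$, so $f$ is 0-discount optimal too.

Finally, the lower Cesàro limit of a bounded sequence is at most its lower Abel limit. For such $f$ and any $\pi$, this gives

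$$x(\pi)\le\liminf_{\rho\to0+}\rho V_\rho(\pi)\le\lim_{\rho\to0+}\rho V_\rho(f)=x(f).\qquad∎$$

## 5. Comments on Condition (UD).

The Doeblin inequality (1) served only to produce $P^*$ and (2). Theorem 2 therefore holds, with the same proof, whenever the Cesàro limits $P(f)^*$ exist and the sums $s_n$ are bounded in norm uniformly in $n$ and $f$. Indeed, the means then converge in norm, which implies the identities in (2).

On the other hand, it is not enough that (1) hold with $K$, $l$ and $c$ independent of $f$. A stopping problem of a familiar kind shows this. Let $S=\{0,1,2,\dots\}$, with $0$ absorbing and earning nothing. In a state $i\ge1$ one may *stop*, earning $1-1/i$ and moving to $0$. One may instead *continue*, earning nothing and moving to $j\ge1$ with probability $2^{-j}$. Every $f$ satisfies (1) with $K=\{0,1\}$, $l=1$ and $c=1/2$.

From state $1$, the discounted reward of any policy tends to its expected total reward as $\rho\to0+$. This is less than $1$, because the total reward is less than $1$ on every path. But the policy that stops only at $j$ earns $1-1/j$, and $j$ is arbitrary. Hence no policy is 0-discount optimal, and (UD) fails by Theorem 2. In particular, the simultaneous Doeblin condition of Hordijk [7] does not imply (UD), a point left undecided in [8, Section 5].
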